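# How Far Can "Fair" Algorithms Backfire under Perfect Competition?

Claude

*Autonomous unpublished manuscript*

Fu, Aseri, Singh and Srinivasan (2022) show that replacing equal treatment by equal opportunity can reduce a firm's investment in learning so much that the protected group loses. They report that the drop in learning survives perfect competition. We determine how large the loss can be when competition sets both entry and interest rates. In our model, many small lenders each buy a scoring model from an arbitrary menu and post one rate. Scores are conditionally independent across lenders, unscreened lending is unprofitable, and a common threshold approves good protected applicants no more often than good regular ones.

Suppose that, under equal treatment, no lender loses money on either group and a share $\phi$ of good protected applicants obtain loans. We prove that under equal opportunity this share is at least the largest root $\zeta$ of $1-\zeta=(1-\phi)^{\zeta}$. The bound is best possible for every $\phi$, and it is positive exactly when $\phi>1-1/e$. If lenders approve no bad applicants under equal treatment, more is true: equal opportunity cannot reduce the share when $\phi\ge 1-1/e$, and cannot reduce these applicants' surplus when $\phi\ge 1-1/e^2$. Neither threshold can be lowered. If lenders may lose money on a group, $\phi$ alone gives no guarantee.

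*Key words:* Fair ML, Equal Opportunity, Screening, Price Competition, Worst-Case Bounds

## 1. Introduction

A lender that uses a scoring algorithm can be regulated in two ways. *Equal treatment* requires one approval threshold for everybody. *Equal opportunity* (Hardt et al. 2016) requires that creditworthy applicants of each group be approved at the same rate.

Fu et al. (2022), henceforth FASS, point out that the choice also affects what the lender spends on its algorithm. In their model, a monopolist learns less under equal opportunity, and in a risky market it may then serve fewer good applicants from the protected group. FASS extend the first conclusion to perfect competition by imposing zero profit at a given interest rate (their Theorem 7; we follow the numbering of the working paper). In that extension the rate does not respond to the regulation, and lenders do not take applicants from one another.

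We ask how far the harm can go once both effects are present. Our market consists of many small lenders like the one in FASS, whose applicant pools overlap at random. Each lender buys a scoring model and posts a rate, and each applicant takes the cheapest offer. Scores are independent across lenders, given an applicant's group and type. We impose no functional form on scores or learning costs.

We keep two premises of FASS: lending without screening loses money, and a common threshold favors good regular applicants. We also keep their measure of a group's welfare, the *coverage rate*, which is the share of its good applicants who obtain a loan.

### 1.1. Monopoly versus Competition

Consider two markets. In both, equal treatment gives coverage rates of 96% to the regular group and 80% to the protected group. Serving all good applicants of one group at the highest rate is worth 0.5. The algorithms flag only good applicants, and defaults are too costly for anyone else to be approved.

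The first market has a monopolist, whose algorithm flags 96% and 80% of good applicants and costs 0.85. Its revenue is 0.88. Under equal opportunity it can serve only 80% of each group, so revenue falls to 0.80 and the algorithm is not built. Protected coverage falls to zero.

The second market has many lenders, whose algorithms each flag 80% of good regular and 40% of good protected applicants. The most expensive lender wins only those with no other offer. Free entry makes its revenue equal to the cost of an algorithm:
$$0.5\,(0.8\times0.04+0.4\times0.20)=0.056 .$$
Under equal opportunity, each lender approves 40% of the good applicants in both groups. Entry continues until the unserved share $M$ satisfies $0.4M=0.056$. Protected coverage rises to 86%.

In the second market, regular applicants are easy for *every* lender to find, so competition removes most of the reward for finding them. Equal opportunity restrains a lender's rivals as well as the lender, and this restores the reward.

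### 1.2. Main Results Synopsis

Let $\phi$ be the protected group's coverage rate under equal treatment. All results concern the market just described.

Our first result assumes that no lender loses money on either group under equal treatment. Then **the worst possible coverage rate under equal opportunity is exactly the largest root $\zeta$ of $1-\zeta=(1-\phi)^\zeta$**, in the sense of an infimum. This is the survival probability of a Poisson branching process whose mean is the expected number of offers to a good protected applicant. Equal opportunity can therefore come arbitrarily close to shutting the market if and only if $\phi\le1-1/e\approx63.2\%$. Above this level, we also find the exact worst case for each degree of market risk.

Our other two results assume that lenders approve no bad applicants under equal treatment. With the score distributions of FASS, this holds automatically in sufficiently risky markets, which is where their monopoly result is strongest.

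The second result is that **equal opportunity then cannot lower protected coverage when $\phi\ge1-1/e$.** For smaller $\phi$ it can, and we find the exact worst case. The largest possible loss is $1-e^{-1/e}$, about 30.8 percentage points.

The third result accounts for interest payments. **Equal opportunity cannot lower the surplus of good protected applicants when $\phi\ge1-1/e^2\approx86.5\%$.** It can do so at every smaller $\phi$.

### 1.3. Contributions

Under monopoly, equal opportunity can reduce any protected coverage rate below one to zero, as in the first market above. We show that price competition, under the stated assumptions, places exact limits on this effect. The limits depend on the coverage rate before the reform. Applying them requires no estimate of learning costs or of the gap in learning efficiency. We are not aware of earlier bounds of this kind.

The main technical step is a bound on what lenders can spend on learning in equilibrium. It allows different models across lenders, group-blind rates and adverse selection. Our matching examples also reveal a new way in which equal opportunity can backfire: an arbitrarily small disparity can make the industry switch from a broad, noisy model to a precise one that supports fewer loans.

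Section 2 gives the model and Section 3 analyzes the two regimes. Section 4 compares them. Section 5 treats other fairness notions, Section 6 examines the assumptions, and Section 7 concludes and discusses related work. Proofs omitted from the text are in the appendices.

## 2. Model

Applicants belong to a regular group $r$ or a protected group $p$, and each is good or bad. A lender posts one *rate* $a\in[0,1]$, measured as a fraction of the highest margin that applicants will pay. Lending to all good applicants of group $g$ in its pool earns $a\alpha_g$. Lending to all bad ones loses $\beta_g$. We normalize $\alpha_r+\alpha_p=1$, with both terms positive, and assume that the *riskiness* of the market satisfies
$$\kappa=\min_g \beta_g/\alpha_g>1 .$$

A lender buys a scoring model from a menu and sets thresholds, randomizing at ties if it wishes. We summarize these choices by a *plan* $(t_r,t_p,f_r,f_p,\tau)$. Here $t_g$ and $f_g$ are the approval rates of good and bad applicants in group $g$, and $\tau>0$ is the learning cost. Every plan has $t_g>0$ and $f_g\le t_g$, so scores are no worse than random. The regime determines the available plans.

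- **Equal Treatment (ET):** The lender uses one threshold. We assume that every ET plan has $t_r\ge t_p$.
- **Equal Opportunity (EO):** The lender may use two thresholds, but must have $t_r=t_p$. It can always *level down* an ET plan, that is, lower $t_r$ to $t_p$ and $f_r$ to at most $f_rt_p/t_r$, leaving the rest unchanged.

Leveling down can be done by rejecting approved regular applicants at random. With monotone likelihood ratios, it can also be done by raising their threshold.

In the *FASS menu*, models are indexed by an effort $s\in(0,\frac1{2\gamma_r})$ with cost $\tau(s)$. Good scores in group $g$ are uniform on $[\gamma_gs,1]$ and bad scores are uniform on $[0,1-\gamma_gs]$, where $\gamma_r>\gamma_p>0$. This menu satisfies the conditions above.

An industry is a finite measure $\mu$ on pairs of a plan and a rate. Each lender sees a small random sample of applicants, so the lenders who see a given applicant form a Poisson process with intensity $\mu$, as in Butters (1977). Their approval decisions are independent given the applicant's group and type, as in Broecker (1990). The applicant takes the cheapest offer and breaks ties at random.

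Let $G_g(a)$ and $B_g(a)$ be the integrals of $t_g$ and $f_g$ over lenders with rates at most $a$. These are the expected numbers of such offers to a good and to a bad applicant. An offer at rate $a$ is taken by a good applicant with probability
$$w_g(a)=\int_0^1 e^{-G_g(a-)-\xi\,\Delta G_g(a)}\,d\xi ,$$
where $\Delta G_g(a)$ is the jump of $G_g$ at $a$. Without ties this equals $e^{-G_g(a)}$. The corresponding probability $\bar w_g(a)$ for a bad applicant uses $B_g$ in place of $G_g$. Since $f_g\le t_g$, lenders face a winner's curse:
$$\bar w_g(a)\ge w_g(a)>0. \tag{1}$$
A lender's profit is
$$\pi=\sum_g\big[a\alpha_gt_gw_g(a)-\beta_gf_g\bar w_g(a)\big]-\tau. \tag{2}$$

An industry is an *equilibrium* if no available plan earns a positive profit at any rate and almost every active lender earns zero. Our bounds hold for all equilibria that meet their hypotheses. We do not prove existence for arbitrary menus, but we construct the equilibria in every example.

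We use two properties of an ET equilibrium.

- It has **no cross-subsidy** if both bracketed terms in (2) are nonnegative for almost every lender.
- It is **error-free** if almost every lender has $f_r=f_p=0$.

The second property implies the first. The monopoly version of the first is implicit in Theorem 2 of FASS, whose range of learning costs is nonempty only if the ET lender earns money on the protected group. We never require either property of an EO equilibrium.

The protected coverage rate is $\phi_p=1-e^{-G_p(1)}$. A good protected applicant who borrows at rate $a$ gains $1-a$, so her expected surplus is
$$S_p=\int_0^1\big(1-e^{-G_p(a)}\big)\,da .$$
Throughout, we assume that the ET market is active.

**Table 1. Notation**

| Notation | Description |
|---|---|
| $\alpha_g,\ \beta_g$ | Value of good loans and loss from bad loans in group $g$ |
| $\kappa$ | Riskiness, $\min_g\beta_g/\alpha_g$ |
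| $t_g,\ f_g,\ \tau$ | A plan's approval rates and learning cost |
| $G_g,\ B_g$ | Expected numbers of offers to good and bad applicants |
| $\phi=\phi_p^{ET}$ | Protected coverage rate under equal treatment |
| $L=-\ln(1-\phi)$ | Expected offers to a good protected applicant under equal treatment |

## 3. Analysis

We first rule out ties.

**Lemma 1** *In an EO equilibrium, and in an ET equilibrium with no cross-subsidy, no rate is posted by a positive mass of lenders.*

### 3.1. Equal Treatment

Fix an ET equilibrium with no cross-subsidy, and let $V$ be the mass of lenders. A lender's *rank* $v$ is the mass of lenders whose rates are at most its own. By Lemma 1, ranks are spread uniformly over $[0,V]$. Let $a(v)$ be the smallest rate with rank $v$. This function is increasing and positive on $(0,V]$, and almost every lender posts the rate $a(v)$ of its rank.

When working with ranks, we write $G_g(v)$ and $B_g(v)$ for the values at $a(v)$, and use dots for derivatives in $v$. These functions are Lipschitz. Their derivatives $\dot G_g$ and $\dot B_g$ are the averages of $t_g$ and $f_g$ among lenders of rank $v$. Define
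$$H_g=G_g-B_g,\qquad u_g=ae^{-H_g}\le1 .$$
No cross-subsidy then reads
$$\beta_gf_g\le\alpha_gt_gu_g. \tag{3}$$

**Lemma 2** *At almost every rank,*
$$\frac{\dot a}{a}\ \ge\ \omega\dot H_r+(1-\omega)\dot H_p\quad\text{for some }\ \omega\in\left[\frac{\alpha_re^{-G_r}}{\alpha_re^{-G_r}+\alpha_pe^{-G_p}},\ 1\right].$$

Intuitively, a lender accepts a worse rank only if it is paid a higher rate. Rates cannot exceed one, so the steeper this schedule is, the less the cheaper lenders can charge.

### 3.2. Equal Opportunity

Consider an entrant that levels down an ET plan. Define
$$\underline a=\inf_{\text{ET plans}}\left\{\frac{\tau}{t_p}+\beta_r\frac{f_r}{t_r}+\beta_p\frac{f_p}{t_p}\right\}. \tag{4}$$
Without rivals, some such entrant would be profitable at any rate above $\underline a$.

**Lemma 3** *In every EO equilibrium, $a\,e^{-G_p(a)}\le\underline a$ at every rate $a$. In particular, $\phi_p^{EO}\ge1-\underline a$.*

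*Proof:* Under EO we have $G_r=G_p$. The entrant wins an approved good applicant with probability at least $e^{-G_p(a)}$, and an approved bad applicant with probability at most one. Its profit is thus at least
$$ae^{-G_p(a)}t_p-\beta_rf_rt_p/t_r-\beta_pf_p-\tau,$$
and this cannot be positive. ∎

It remains to bound $\underline a$ without knowing the menu. ET lenders break even, so their learning costs equal their revenues, and Lemma 2 limits those revenues. Let $\ell\in[0,1]$ be the smallest number such that $f_g\le\ell t_g$ for both groups and almost every ET lender.

**Proposition 1** *In an ET equilibrium with no cross-subsidy, $\kappa\ell\le e^{-(1-\ell)L}$, and*
$$\underline a\ \le\ \begin{cases}e^{-(1-\ell)L}, & \text{if } L\ge1,\\[2pt] e^{\ell L-1}/L, & \text{if } L<1.\end{cases}$$

## 4. Comparisons

### 4.1. Learning

We begin with the market of Section 1.1. In a *one-model market*, $\beta_p>1$ and the menu has a single model, with cost $\tau$. It flags shares $x\ge y$ of good regular and good protected applicants, where $0<y<1$, and it flags no bad applicants.

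**Lemma 4** *A one-model market has an equilibrium under each regime. In every equilibrium, lenders approve no bad applicants and use $(t_r,t_p)=(x,y)$ under ET and $(y,y)$ under EO. Their mass $V$ solves*
$$\alpha_rxe^{-xV}+\alpha_pye^{-yV}=\tau\quad(\text{ET}),\qquad\quad ye^{-yV}=\tau\quad(\text{EO}), \tag{5}$$
*and is zero if the equation has no positive solution.*

**Proposition 2** *In a one-model market with $x>y$ and $\phi\ge1-1/e$, the industry spends strictly more on learning under equal opportunity than under equal treatment.*

*Proof:* At $V=V^{ET}$ we have $xV>yV=L\ge1$. The function $ze^{-z}$ is strictly decreasing for $z\ge1$, so $xe^{-xV}<ye^{-yV}$. Then (5) gives $V^{EO}>V^{ET}$, and total spending is $\tau V$. ∎

### 4.2. Impact on the Protected Group: Arbitrary Scores

For $\kappa>1$ and $\phi\in(0,1)$, let $\eta_\kappa(\phi)$ be the root in $(0,1)$ of
$$\eta=(1-\phi)^{1-\eta/\kappa}. \tag{6}$$
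It exists and is unique, because $h_\kappa(\eta)=e^{-(1-\eta/\kappa)L}-\eta$ is convex, positive at 0 and negative at 1.

**Theorem 1**

*(i) If an ET equilibrium has no cross-subsidy and $\phi\ge1-1/e$, then every EO equilibrium has $\phi_p^{EO}\ge1-\eta_\kappa(\phi)$.*

*(ii) For every $\phi\in(0,1)$, $\kappa>1$ and $\delta>0$, there is a market with two models and riskiness $\kappa$ that has an ET equilibrium with no cross-subsidy and protected coverage $\phi$. In this market an EO equilibrium exists, and every EO equilibrium has $\phi_p^{EO}<1-\eta_\kappa(\phi)+\delta$.*

The example in part (ii) has a broad, noisy model and a precise one. Users of the noisy model help one another, since a bad applicant who borrows from one of them cannot default on the rest. The cheapest lender receives no such help, so the noisy model is adopted only if it pays for that lender. Equal opportunity puts it at a slight disadvantage. The industry then switches to the precise model, and the benefit of sharing defaults is lost.

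Taking the worst case over riskiness gives a bound in terms of $\phi$ alone.

**Corollary 1** *Consider all markets, all ET equilibria with no cross-subsidy and protected coverage $\phi$, and all EO equilibria. The infimum of $\phi_p^{EO}$ is the largest root $\zeta(\phi)\in[0,1)$ of*
$$1-\zeta=(1-\phi)^\zeta .$$
*It is positive if and only if $\phi>1-1/e$. As $\phi$ also varies, the supremum of the loss $\phi-\phi_p^{EO}$ is $1-1/e$.*

### 4.3. Impact on the Protected Group: Error-Free Lending

When expected losses are large, FASS find that equal opportunity always weakly lowers the protected coverage chosen by a monopolist (their Appendix B.2). The following condition lies within that case.

**Proposition 3** *With the FASS menu, any positive cost function and $\beta_p>\alpha_p+2\alpha_r$, every ET equilibrium is error-free.*

**Theorem 2** *If an ET equilibrium is error-free, then every EO equilibrium has*
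$$\phi_p^{EO}\ \ge\ \begin{cases}\phi, & \text{if }\phi\ge1-1/e,\\[2pt] \max\left\{0,\ 1-\dfrac1{eL}\right\}, & \text{if }\phi<1-1/e.\end{cases}$$
*For each $\phi$, one-model markets come arbitrarily close to this bound. The bound is strictly below $\phi$ when $\phi<1-1/e$, and the supremum of the loss is $1-e^{-1/e}$.*

The value $1-1/e$ corresponds to one expected offer per good protected applicant. Below this level, extra offers to the regular group can bring in revenue that finances learning for both groups. Above it, they depress rates by at least enough to cancel the revenue from the added loans.

**Table 2. Guaranteed protected coverage under equal opportunity (rounded down)**

| ET equilibrium | $\phi=0.70$ | $\phi=0.80$ | $\phi=0.90$ | $\phi=0.95$ |
|---|---|---|---|---|
| No cross-subsidy, any $\kappa>1$ | 0.31 | 0.64 | 0.86 | 0.94 |
| No cross-subsidy, $\kappa=2$ | 0.62 | 0.75 | 0.88 | 0.94 |
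| Error-free | 0.70 | 0.80 | 0.90 | 0.95 |

### 4.4. Impact on the Protected Group: Interest Rates

Coverage ignores what borrowers pay. Under equal treatment, lenders cut rates to attract regular applicants, and protected applicants are offered the same rates. Equal opportunity can remove this benefit, so a guarantee for surplus needs a higher threshold.

**Theorem 3** *If an ET equilibrium is error-free and $\phi\ge1-1/e^2$, then every EO equilibrium has $S_p^{EO}\ge S_p^{ET}$. For every $\phi\in(0,1-1/e^2)$, there is a one-model market with that ET coverage and $S_p^{EO}<S_p^{ET}$.*

Between the two thresholds, equal opportunity can therefore give loans to more good protected applicants and still leave them worse off on average.

## 5. Other Fairness Notions

The guarantees in Theorems 1–3 use equal opportunity only through Lemma 3. That proof needs just two facts: $G_p\ge G_r$ under the new regime, and entrants may use the leveled-down plans. Moreover, the infimum in (4) can be restricted to any set of plans that contains almost every ET lender's choice.

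The guarantees thus hold for any notion that requires $t_p\ge t_r$ and permits those leveled-down plans. One example is the one-sided requirement $t_p\ge t_r$ itself. For Theorems 2 and 3, another is equalized odds, because leveling down an error-free plan gives $t_r=t_p$ and $f_r=f_p=0$.

## 6. Robustness and Limits

**Cross-Subsidies.** The assumption of no cross-subsidy cannot be dropped.

**Proposition 4** *For every $\phi\in(0,1)$ and $\delta>0$, there is a market that has an ET equilibrium with protected coverage $\phi$, in which an EO equilibrium exists and every EO equilibrium has $\phi_p^{EO}<\delta$.*

**Frozen Rates.** Suppose that entry into a one-model market is free, but every lender must charge $a=1$. Revenue per lender is then $\sum_g\alpha_g(1-e^{-t_gV})/V$. This decreases in $V$, and it is lower under EO when $x>y$. Equal opportunity then reduces total learning and coverage, in line with FASS. The reversal in Proposition 2 comes from competition in rates.

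**Correlated Scores.** Lemma 3 uses the fact that an entrant can find good applicants whom its rivals miss. Our results do not cover correlated errors, such as those that arise when lenders share a bureau score. They also do not cover markets with a few large lenders.

## 7. Conclusion

We have studied small lenders that screen independently and compete in rates. If they do not cross-subsidize, the harm identified by FASS has an exact limit, determined by the protected group's existing coverage. If they also approve no bad applicants, the loss of coverage disappears at $1-1/e$ and the loss of surplus at $1-1/e^2$. In such markets, the warning of FASS matters most for groups that are poorly served to begin with.

Our model combines the lender of FASS with two classical ideas. Poisson offers and free entry are due to Butters (1977), and the EO equilibrium in Lemma 4 is essentially his. Independent credit tests and the resulting winner's curse are due to Broecker (1990). Hauswald and Marquez (2006) and Farboodi et al. (2025) study the choice of screening technology by competing lenders, without group fairness constraints.

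In the fairness literature, Liu et al. (2018) and Ben-Porat et al. (2021) study harm to the protected group when the lender's information is given. Mittelstadt et al. (2023) discuss leveling down. Elzayn and Fish (2020) show that competition need not remove unequal investment in data across groups. Gradwohl et al. (2025) show that competing classifiers that each satisfy equal opportunity can fail to satisfy it jointly, because of correlation or unequal overlap of applicant pools. Our assumptions exclude those two forces and isolate the response of learning, entry and rates. Finding the worst case with correlated scores is a natural next step.

## Appendix A. Proofs of Results

**Proof of Lemma 1:** Suppose a positive mass of lenders posts $a$. They earn zero and pay $\tau>0$, so $a>0$. Put $q_g=\int_0^1e^{-\xi\Delta G_g(a)}d\xi\in(0,1)$. For a lender at this rate, let
$$D_g=a\alpha_gt_ge^{-G_g(a-)}-\beta_gf_ge^{-B_g(a-)} .$$
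Since $\Delta B_g\le\Delta G_g$, its net revenue from group $g$ is at most $q_gD_g$. Hence almost every such lender has $0<\tau\le\sum_gq_gD_g$.

With no cross-subsidy, both $D_g$ are nonnegative. Under EO, $q_r=q_p$. In either case it follows that $\sum_gD_g>\tau$. A rate just below $a$ earns arbitrarily close to $\sum_gD_g-\tau>0$, a contradiction. ∎

**Proof of Lemma 2:** A lender may keep its plan and move to the rate of any other rank. The functions $a$, $G_g$ and $B_g$ are differentiable at almost every rank. So almost every lender satisfies the first-order condition
$$\dot a\sum_g\alpha_gt_ge^{-G_g}=\sum_g\Big[a\alpha_gt_ge^{-G_g}\dot G_g-\beta_gf_ge^{-B_g}\dot B_g\Big].$$
By no cross-subsidy, the right side is at least $a\sum_g\alpha_gt_ge^{-G_g}\dot H_g$. Averaging over lenders of the same rank replaces $t_g$ by $\dot G_g$. This gives the claim with
$$\omega=\frac{\alpha_r\dot G_re^{-G_r}}{\sum_g\alpha_g\dot G_ge^{-G_g}},$$
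which lies in the stated range because $\dot G_r\ge\dot G_p>0$. ∎

**Proof of Proposition 1:** Put $\lambda=1-\ell$. For both groups, $\dot H_g\ge\lambda\dot G_g\ge\lambda\dot G_p$. Define
$$Z=H_r-\lambda G_p,\qquad b=ae^{-\lambda G_p},\qquad n(v)=1-\alpha_r\int_0^ve^{-B_r-Z}\dot Z .$$
Then $Z$ is nondecreasing, $Z(0)=0$, and
$$u_r=be^{-Z},\qquad u_p\le b,\qquad \alpha_p+\alpha_re^{-Z}\le n\le1. \tag{7}$$

*Step 1: $b$ and $bn$ are nondecreasing.* Multiply the numerator and denominator of the lower bound on $\omega$ in Lemma 2 by $e^{\lambda G_p}$. Using (7),
$$\omega\ \ge\ \frac{\alpha_re^{-B_r-Z}}{\alpha_re^{-B_r-Z}+\alpha_pe^{-\ell G_p}}\ \ge\ \frac{\alpha_re^{-B_r-Z}}{n}.$$
Lemma 2 now gives, almost everywhere,
$$\frac{\dot b}{b}\ \ge\ \omega\dot Z+(1-\omega)(\dot H_p-\lambda\dot G_p)\ \ge\ \omega\dot Z\ \ge\ -\frac{\dot n}{n}\ \ge\ 0 .$$
Both $\ln b$ and $\ln(bn)$ are sums of the increasing function $\ln a$ and a Lipschitz function. Their increments are therefore at least the integrals of their derivatives, which proves the step.

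In particular, $u_g\le b\le b(V)\le e^{-\lambda L}$. By (3), almost every lender has $\kappa f_g/t_g\le e^{-\lambda L}$. This is the first claim.

*Step 2: a bound for one lender.* Let $m_g=\alpha_gu_g-\beta_gf_g/t_g$, which is nonnegative by (3). Zero profit says that $\tau=\sum_gt_ge^{-B_g}m_g$. By (4), and because $e^{-B_g}\le1$,
$$\underline a\,t_p\ \le\ \tau+t_p\sum_g(\alpha_gu_g-m_g)\ \le\ t_p\sum_g\alpha_gu_g+(t_r-t_p)e^{-B_r}m_r .$$
Since $\beta_r\ge\alpha_ru_r$, we have $m_r\le\alpha_ru_r(1-f_r/t_r)$. Since $1-f_r/t_r\ge\lambda$, we also have
$$(t_r-t_p)(1-f_r/t_r)\le t_r-f_r-\lambda t_p .$$
Therefore
$$\underline a\,t_p\ \le\ t_p\sum_g\alpha_gu_g+\alpha_ru_re^{-B_r}(t_r-f_r-\lambda t_p).$$

*Step 3: adding over lenders.* Average the last inequality at each rank and apply (7):
$$\underline a\,\dot G_p\ \le\ bn\,\dot G_p+\alpha_rbe^{-B_r-Z}\dot Z\ =\ bn\Big(\dot G_p-\frac{\dot n}{n}\Big).$$
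The factor in parentheses is nonnegative. With $\nu=n(V)\in(0,1]$, Step 1 gives $bn\le e^{-\lambda L}\nu$. Integrating over $[0,V]$,
$$\underline a\,L\le e^{-\lambda L}\,\nu\,(L-\ln\nu).$$
The derivative of $\nu(L-\ln\nu)$ is $L-1-\ln\nu$. Its maximum on $(0,1]$ is therefore $L$ when $L\ge1$, and $e^{L-1}$ when $L<1$. ∎

**Proof of Lemma 4:** We use two facts about binary scores, here and in Appendix B.

- (F1) If a group's unflagged applicants include at least as large a share of its bad members as of its good members, approving them loses money. This follows from (1) and $\beta_g>\alpha_g$.
- (F2) Scaling down all approval rates of a plan scales down its net revenue and leaves its cost unchanged. If the scaled plan breaks even, the full plan is strictly profitable.

Under ET, these facts leave only the plan $(x,y)$. Under EO, each increase in the common approval rate beyond $y$ raises $f_p$ by at least as much. This loses money, because $w_r=w_p\le\bar w_p$ and $\beta_p>1$. With (F2), only $(y,y)$ remains.

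The plan in use is error-free, so Lemma 1 applies. Let $M(v)=\sum_g\alpha_gt_ge^{-t_gv}$. No profit at rate 1 gives $M(V)\le\tau$. If $V>0$, zero profit at ranks approaching $V$ gives $M(V)\ge\tau$. This proves (5).

Conversely, the rates $a(v)=\tau/M(v)$ give zero profit at every rate in $[a(0),1]$ and a loss at lower rates, so they form an equilibrium. If $M(0)\le\tau$, the empty industry is one. ∎

**Proof of Theorem 1(i):** Proposition 1 gives $\kappa\ell\le1$ and $h_\kappa(\kappa\ell)\ge0$. Hence $\kappa\ell\le\eta_\kappa$. As $L\ge1$,
$$\underline a\le e^{-(1-\ell)L}\le e^{-(1-\eta_\kappa/\kappa)L}=\eta_\kappa .$$
Now apply Lemma 3. Part (ii) is proved in Appendix B. ∎

**Proof of Corollary 1:** Let $\eta_1=1-\zeta(\phi)$. This is the smallest zero in $(0,1]$ of the strictly convex function $h_1$. We have $h_1(1)=0$ and $h_1'(1)=L-1$, so $\eta_1<1$ exactly when $L>1$.

As $\kappa$ decreases to 1, $h_\kappa$ increases to $h_1$. So $\eta_\kappa$ increases, stays at most $\eta_1$, and converges to a zero of $h_1$, which must be $\eta_1$. Theorem 1(ii) then shows that the infimum is at most $\zeta(\phi)$. Theorem 1(i) gives the reverse inequality when $L>1$, and for $L\le1$ it is trivial.

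For $L\le1$, the loss is at most $\phi\le1-1/e$, and this value is approached at $L=1$. For $L>1$, we have $L\eta_1-1=h_1'(\eta_1)\le0$. The loss is then at most
$$\eta_1-e^{-L}=\eta_1\big(1-e^{-L\eta_1}\big)\le1-1/e .\qquad∎$$

**Proof of Proposition 3:** All ET plans have $t_r\ge t_p\ge f_p$, so $w_r\le w_p\le\bar w_p$. Consider a score below $1-\gamma_ps$, and put $d=1/(1-\gamma_ps)$. At this score, bad protected applicants have density $d$, and good protected applicants have density at most $d$. Good regular applicants have density at most $1/(1-\gamma_rs)\le2d$.

The net revenue from approving this score is thus at most $d\,\bar w_p(\alpha_p+2\alpha_r-\beta_p)<0$. Active lenders therefore use thresholds of at least $1-\gamma_ps$, which exclude the bad applicants of both groups. ∎

**Proof of Theorem 2:** The bound follows from Lemma 3 and Proposition 1 with $\ell=0$. For $L\ge1$, it is attained by a one-model market with $x=y$.

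For $L<1$, take $x=1/2$ and $y=L/2$, and choose $\tau$ so that $V^{ET}=2$. By (5),
$$1-\phi_p^{EO}=\min\{1,\ \tau/y\}=\min\Big\{1,\ \frac{\alpha_r}{eL}+\alpha_pe^{-L}\Big\}.$$
This approaches the bound as $\alpha_r\to1$. The bound is below $\phi$ because $Le^{-L}<1/e$.

The worst loss is $1-e^{-L}$ for $L\le1/e$, and $\frac1{eL}-e^{-L}$ for $1/e\le L\le1$. The latter decreases in $L$, since $L^2e^{-L}\le1/e$ on this range. The maximum is at $L=1/e$. ∎

**Proof of Theorem 3:** In an error-free equilibrium $\lambda=1$, $u_g=ae^{-G_g}$ and $Z=G_r-G_p$. Also, $u_p=b$ is nondecreasing, by Step 1 in the proof of Proposition 1. Let $R_g=\int u_g\,dG_g$ be the expected payment of a good applicant in group $g$. Then
$$S_p^{ET}=1-e^{-L}-R_p .$$
Integrating $\underline a\,t_p\le\tau$ over lenders and using zero profit gives $\underline aL\le\alpha_rR_r+\alpha_pR_p$. By Lemma 3,
$$S_p^{EO}\ \ge\ \int_{e^{-L}}^1\Big(1-\frac{\underline a}{a}\Big)da\ =\ 1-e^{-L}-\underline aL\ \ge\ S_p^{ET}+\alpha_r(R_p-R_r).$$
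It suffices to show that $R_p\ge R_r$ when $L\ge2$.

*Sorting.* We claim that $k=\dot G_r/\dot G_p$ is nonincreasing outside a null set of ranks. Take ranks $v<v'$ of differentiability, and put
$$\delta_p=u_p(v')-u_p(v)\ge0,\qquad \delta_r=u_r(v)-u_r(v').$$
Lenders at either rank do not gain by moving to the other. Averaging these two conditions gives
$$\alpha_rk(v)\,\delta_r\ \ge\ \alpha_p\delta_p\ \ge\ \alpha_rk(v')\,\delta_r .$$
Hence $\delta_r\ge0$, and if $\delta_r>0$ then $k(v)\ge k(v')$. If $\delta_r=0$, then $\delta_p=0$ too. The nondecreasing function $Z=\ln(u_p/u_r)$ is then constant on $[v,v']$, so $k(v)=k(v')=1$. This proves the claim.

*Payments.* Use $z=G_p\in[0,L]$ as the variable. Since $dZ/dz=k-1$, the function $Z$ is concave and nondecreasing in $z$. So is $D=1-e^{-Z}$, and $D(0)=0$. From $u_r=u_pe^{-Z}$ we obtain
$$R_p-R_r=\int_0^Lu_p\,(D-D')\,dz. \tag{8}$$
Both $u_p$ and $D-D'$ are nondecreasing. Concavity gives $\int_0^LD\,dz\ge LD(L)/2$. By Chebyshev's integral inequality,
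$$R_p-R_r\ \ge\ \frac{R_p}{L}\Big(\int_0^LD\,dz-D(L)\Big)\ \ge\ \frac{R_p}{L}\,D(L)\Big(\frac L2-1\Big)\ \ge\ 0 .$$

*Sharpness.* Let $L<2$. Take a one-model market with $y=1/2$ and $x=(1+\varepsilon)/2$, and choose $\tau$ so that $V^{ET}=2L$. Put $c=\tau/y$. Then $cL=\alpha_rR_r+\alpha_pR_p$ and $c=e^{-L}+O(\varepsilon)$.

Under EO, $e^{-G_p(a)}=\min\{1,c/a\}$, so
$$S_p^{EO}=1-c+c\ln c=1-e^{-L}-cL+O(\varepsilon^2).$$
Under ET, $Z=\varepsilon z$ and $u_p=e^{-L}+O(\varepsilon)$. By (8),
$$S_p^{EO}-S_p^{ET}=\alpha_r(R_p-R_r)+O(\varepsilon^2)=\alpha_r\,\varepsilon Le^{-L}\Big(\frac L2-1\Big)+O(\varepsilon^2).$$
This is negative for small $\varepsilon>0$. ∎

## Appendix B. The Two-Model Construction

Fix $L>0$ and $\kappa>1$, and set $\alpha_r=\alpha_p=1/2$ and $\beta_r=\beta_p=\kappa/2$. Choose $\ell_r,\ell_p\in[0,1]$, not both zero, and define
$$F(z)=\frac\kappa2\sum_g\ell_ge^{-\ell_gz},\qquad c_0=e^{-L}-F(L),\qquad a_0=c_0+F(0).$$
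The menu has two models with binary scores.

- The *broad* model costs $\tau_B$. It flags shares $x_r=(1+\varepsilon)/2$ and $x_p=1/2$ of good applicants, and shares $\ell_gx_g$ of bad applicants.
- The *precise* model costs $\hat a/2$. It flags half of the good applicants in each group, and no bad applicants.

The threshold plans of both models satisfy the conditions of Section 2, and (F1) applies to both.

**Lemma 5** *Suppose $c_0>0$ and $\kappa\ell_r<a_0<1$. For all small $\varepsilon>0$, the costs can be chosen so that $\hat a\to a_0$ as $\varepsilon\to0$ and the following hold.*

*(i) There is an ET equilibrium with protected coverage $1-e^{-L}$, in which all lenders approve exactly the applicants flagged by the broad model. If $\ell_r=\ell_p$, it has no cross-subsidy.*

*(ii) An EO equilibrium exists, and every EO equilibrium has coverage $1-\hat a$.*

*Proof:* **Rates and costs.** Put $V=2L$ and
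$$M(v)=\frac12\sum_gx_ge^{-x_gv},\qquad K(v)=\frac\kappa2\sum_g\ell_gx_ge^{-\ell_gx_gv}.$$
Define
$$\tau_B=M(V)-K(V),\qquad a(v)=\frac{\tau_B+K(v)}{M(v)},\qquad Q(v)=\frac{a(v)}2\sum_ge^{-x_gv}.$$
Note that $a(V)=1$. At $\varepsilon=0$,
$$\tau_B=c_0/2,\qquad a(v)=e^{v/2}\big(c_0+F(v/2)\big),\qquad Q(v)=c_0+F(v/2).$$
Thus, at $\varepsilon=0$, we have $\tau_B>0$ and $\kappa\ell_r<a(0)<1$, as well as $\dot a>0$ and $\dot Q<0$ on $[0,V]$. All these functions are smooth in $(v,\varepsilon)$, so the inequalities persist for small $\varepsilon$.

Consider the EO plan that uses the broad model with common approval rate $t$. Let $N(t)=\tau_B+\frac\kappa2(f_r+f_p)$ be its total cost when all its offers are taken. The function $E(t)=N(t)-a(0)t$ is piecewise linear, with breaks at $x_p$ and $x_r$. The slope of $N$ is $\frac\kappa2(\ell_r+2-\ell_p)$ between the breaks, and at least $\kappa$ after $x_r$. From the definition of $a(0)$,
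$$E(0)=\tau_B,\qquad E(x_p)=\frac{x_r-x_p}{2}\big(a(0)-\kappa\ell_r\big),\qquad E(x_r)=\frac{x_r-x_p}{2}\big(\kappa(2-\ell_p)-a(0)\big).$$
All three values are positive, and $E$ increases after $x_r$. We can therefore choose $\hat a$ with $a(0)<\hat a<\min\{1,\ a(0)+\varepsilon\}$ such that
$$\min_{t\in[0,1]}\big(N(t)-\hat at\big)>0. \tag{9}$$

**Part (i).** Let a mass $V$ of lenders approve the applicants flagged by the broad model and post the rates $a(v)$. This plan earns zero at every rate in $[a(0),1]$. Approving the applicants flagged by the precise model at rank $v$ earns
$$\tfrac12\big(Q(v)-\hat a\big)\le\tfrac12\big(a(0)-\hat a\big)<0 .$$
Rates below $a(0)$ earn less than $a(0)$ does. By (F1) and (F2), no other ET plan is profitable. So this is an equilibrium, and $G_p(V)=L$.

If $\ell_r=\ell_p$, then at $\varepsilon=0$ the net revenue from each group is $c_0/4>0$ at every rank. It remains positive for small $\varepsilon$.

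**Part (ii).** Let lenders use the precise model with $t=1/2$ and post the rates $\hat ae^{v/2}$, up to rate 1. Then $ae^{-G_p(a)}=\min\{a,\hat a\}$, and no bad applicant has an offer. Active lenders earn zero. Broad plans earn at most $\hat at-N(t)<0$, and the other precise plans are unprofitable by (F1) and (F2). This is an EO equilibrium with coverage $1-\hat a$.

Now take any EO equilibrium. It has no ties, by Lemma 1. The precise plan with $t=1/2$ is not profitable, so $ae^{-G_p(a)}\le\hat a$ at every rate. By (F1) and (F2), all active users of the precise model have $t=1/2$ and approve no bad applicants.

Suppose a positive mass of lenders uses the broad model, and let $a_*$ be the essential infimum of their rates. Each $B_g$ is continuous and vanishes at $a_*$. A broad plan at rate $a$ therefore earns at most $\hat at-N(t)+o(1)$ as $a\downarrow a_*$, uniformly in $t$. By (9), a positive mass of lenders makes a loss, a contradiction.

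So only the precise model is used. The market is active because $\hat a<1$. The endpoint argument in the proof of Lemma 4 then gives $e^{-G_p(1)}=\hat a$. ∎

**Proof of Theorem 1(ii):** Take $\ell_r=\ell_p=\ell$ with $0<\kappa\ell<\eta_\kappa(\phi)$. Then
$$c_0=e^{-\ell L}h_\kappa(\kappa\ell)>0,\qquad a_0=c_0+\kappa\ell>\kappa\ell_r .$$
As $\kappa\ell$ increases to $\eta_\kappa(\phi)$, we have $c_0\to0$ and $a_0\to\eta_\kappa(\phi)<1$. Fix $\ell$ close enough to this limit, and apply Lemma 5 with small $\varepsilon$. ∎

**Proof of Proposition 4:** Take $\ell_r=0$, $\ell_p=1$ and $1<\kappa<2$. Then
$$c_0=(1-\kappa/2)e^{-L}>0,\qquad a_0=\kappa/2+c_0\in(0,1).$$
Lemma 5 applies, and $a_0\to1$ as $\kappa\to2$. Choosing $\kappa$ close to 2 and then $\varepsilon$ small gives $1-\hat a<\delta$. ∎
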